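# Maximum principle without rank conditions for mixed inequality constraints with a generic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with mixed constraints $g_i(t,x,u)\le w(t)$, a compact control set, and continuous data that are Lipschitz in time and state. We exhibit a class of scalar bounds $w$, independent of the other data, for which every $L^1$-local minimizer satisfies a maximum principle with the full Weierstrass condition. No rank or convexity hypothesis is made. The class contains almost every Brownian path and is prevalent in every Hölder space of exponent less than one. No bound that is differentiable on a set of positive measure has the same property. The multiplier is the derivative of the integrated maximized Hamiltonian with respect to the bound, plus a measure carried by the times at which no control is strictly feasible. For analytic data and polyhedral control sets, the costate is absolutely continuous provided that, at all times, the feasible controls are limits of strictly feasible ones. Without this proviso a local time may appear, even if the active constraints have full rank almost everywhere.

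*Keywords:* Optimal control; Mixed constraints; Maximum principle; Constraint qualifications; Local time; Prevalence

## 1. Introduction

Maximum principles for mixed state-control constraints are usually proved under a rank condition, or a substitute for it, which allows a small change of the state to be compensated by a comparable change of the control. Such conditions concern the unknown solution. They are liable to fail when the set of feasible controls changes shape along the trajectory, for instance when two of its components merge or a new one appears. We ask whether they can be dropped for almost every right-hand side of the constraints in the problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{Minimize } l(x(0),x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)) & \text{for a.a. } t\in[0,1],\\
g_i(t,x(t),u(t))\le w(t),\quad i=1,\dots,m, & \text{for a.a. } t\in[0,1],\\
u(t)\in U & \text{for a.a. } t\in[0,1],\\
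(x(0),x(1))\in C.
\end{array}\right.
$$

Here $x(t)\in\mathbb R^n$, $U\subset\mathbb R^k$, $C\subset\mathbb R^n\times\mathbb R^n$, and the *bound* $w:[0,1]\to\mathbb R$ is continuous.

**Definition 1.1.** A *process* is a pair of an absolutely continuous $x$ and a measurable $u$ satisfying the constraints of (P). A process $(\bar x,\bar u)$ is a *local minimizer* if, for some $\varepsilon>0$, no process with $\|x-\bar x\|_{L^\infty}+\|u-\bar u\|_{L^1}\le\varepsilon$ has smaller cost.

In particular, strong local minimizers and global minimizers are local minimizers.

Rank conditions go back at least to Hestenes [1]. Following Páles and Zeidan [2], de Pinho and Ilchmann [3] assumed uniform full rank, along the minimizer, of a matrix which for (P) reads

$$\Upsilon(t)=\big[\,g_u\quad \operatorname{diag}\{w(t)-g_i\}\,\big].\tag{1.1}$$

They obtained an absolutely continuous costate and integrable multipliers dominated by it. They asked whether full rank of the active constraints alone would suffice, and left open which optimality conditions hold in that case. Other qualifications have since been studied [4–9], among them Mangasarian–Fromovitz, bounded slope, calmness and constant rank conditions.

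Without any qualification one has the theory of Dubovitskii and Milyutin; see [10,11]. Its adjoint equation contains a measure of unspecified size, and the single maximum principle gives way to a family of such principles. Conditions involving finitely additive multipliers are proved in [12]. Becerril and Cortez [13] show that these may be satisfied by every process, and give further hypotheses that exclude this.

In finite-dimensional optimization, Sard's theorem makes constraint qualifications hold for almost every right-hand side [14,15]. The argument does not carry over to (P), because a trajectory may have to cross the critical levels of the constraints. We allow such crossings and compute their effect. For a class of *qualifying* bounds, which contains almost every Hölder function, we prove the following.

* For Lipschitz data, the maximum principle holds with maximization over all feasible controls, and the multiplier is given by a formula. A measure of unspecified size remains only on the null set of times at which no control is strictly feasible (Theorem 3.1).
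* For smooth data and polyhedral $U$, the classical adjoint, stationarity and slackness relations hold almost everywhere, with integrable multipliers (Theorem 3.2).
* For analytic data and polyhedral $U$, the costate is absolutely continuous if at every time the feasible controls are limits of strictly feasible ones. Thus a topological condition replaces (1.1) (Theorem 3.3).

Example 3.6 shows that, for every qualifying bound, the question in [3] has a negative answer as posed. The missing term is a local time, and Theorem 3.1 supplies it.

That irregular paths regularize differential equations is due to Davie [16] and Catellier and Gubinelli [17]. The formulation by prevalence is due to Galeati and Gubinelli [18]. We borrow from these works the dyadic freezing of slow variables. Menoukeu-Pamen and Tangpi [19] use local times in a stochastic maximum principle whose drift has an irregular uncontrolled part. In all these papers the noise enters the state equation. Here the dynamics are untouched, one scalar function is perturbed, and arbitrarily mild roughness suffices, because the Hamiltonian is monotone in the bound. Our key estimate includes the boundedness of Brownian local times over Lipschitz curves, a case of a theorem of Bass and Burdzy [20].

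In some respects our setting is narrower than that of [3]. The data are Lipschitz in time, $U$ is compact, state-dependent equalities are absent, and the minimizers are not merely weak. Constant bounds are not covered, and Example 3.7 shows that they cannot be.

## 2. Preliminaries

We write $|I|$ for the Lebesgue measure of $I\subset[0,1]$ and $\mathbf 1[\cdot]$ for the indicator of a condition. The letter $J$ denotes a compact subinterval of $[0,1]$. For $p$ of bounded variation we put
$$\|p\|_J=\sup_J|p|+\operatorname{Var}_Jp,$$
and for nondecreasing $V$ we denote by $V(J)$ its increment over $J$. The Hölder space on $[0,1]$ is $C^\alpha$, with $C^0$ the continuous functions.

The limiting normal cone and subdifferential are $N_C$ and $\partial$; see [21,22] for their calculus. If $y\notin C$, then every element of $\partial d_C(y)$, where $d_C$ is the distance function, is a unit normal to $C$ at a point nearest to $y$ [22, Example 8.53].

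For a function $\varphi(t,x,u)$ that is Lipschitz in $x$, let $\mathcal D\varphi(t,x,u)$ be the convex hull of all limits of derivatives $\varphi_x$ taken at points tending to $(t,x,u)$. This multifunction has closed graph and contains Clarke's generalized Jacobian in $x$. It reduces to $\{\varphi_x\}$ when $\varphi_x$ is continuous.

The *local time* of $w$ on an interval $I$, if it exists, is the function $\rho_I$ such that
$$\int_I\varphi(w(t))\,dt=\int_{\mathbb R}\varphi(\gamma)\rho_I(\gamma)\,d\gamma\quad\text{for all bounded Borel }\varphi .$$

**Definition 2.1.** A continuous $w$ is a *qualifying bound* if there are $K>0$, $\alpha\in[0,1)$ and $\beta,\sigma\in(0,1]$ with
$$\theta:=\alpha+\beta+\sigma-1>0$$
such that $\rho_I$ exists for every interval $I\subset[0,1]$ and, for all $s,t,a,b$,
$$|w(t)-w(s)|\le K|t-s|^\alpha,\qquad |\rho_I(a)-\rho_I(b)|\le K|I|^\sigma|a-b|^\beta.\tag{2.1}$$

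Since $\rho_I$ vanishes outside an interval of length $K|I|^\alpha$, and $\sigma+\alpha\beta\ge\theta$, it follows that
$$0\le\rho_I\le K^{1+\beta}|I|^\theta.\tag{2.2}$$

A subset of a Banach space is *prevalent* [23] if it contains a Borel set all of whose translates have measure one for some tight probability measure. Prevalent sets are dense. In finite dimensions they are the sets of full Lebesgue measure.

**Proposition 2.2.** *Let $0\le\alpha<\kappa<1$ with $\kappa-\alpha<(1-\kappa)^2/2$, and let $B$ be a nonzero multiple of a fractional Brownian motion of Hurst index $\kappa$. For every $\psi\in C^\alpha$, the bound $\psi+B$ is almost surely qualifying. Consequently almost every path of a Brownian or fractional Brownian motion is qualifying, and the qualifying bounds are prevalent in $C^\alpha$ for every $\alpha\in[0,1)$.*

The proof, by Berman's method [24], is given in Section 4. Our standing hypotheses are:

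**(H1)** $U$ is compact. The functions $f$ and $g=(g_1,\dots,g_m)$ are continuous, and Lipschitz in $(t,x)$ on bounded sets, uniformly in $u\in U$.

**(H2)** $l$ is locally Lipschitz and $C$ is closed.

We shall use two known results. The first is Clarke's maximum principle for a free right endpoint; see [21, Theorem 6.2.1].

**Proposition 2.3.** *Let $(\hat y,\hat v)$ minimize $\Psi(y(0),y(1))+\int_0^1F_0(t,y,v)\,dt$ subject to $\dot y=F(t,y,v)$, $v(t)\in W$ and $y(0)\in C_0$, where $W$ is compact and $C_0$ is closed. Suppose that $\Psi$ is Lipschitz near the endpoints of $\hat y$. Suppose that $F$ and $F_0$ are measurable in $t$, continuous in $v$, locally bounded, and locally Lipschitz in $y$ uniformly in $(t,v)$. Then there is an absolutely continuous $q$ such that, almost everywhere, $\hat v(t)$ maximizes $\langle q,F\rangle-F_0$ over $W$ and*
$$-\dot q\in\operatorname{co}\partial_y(\langle q,F\rangle-F_0)(t,\hat y,\hat v).$$
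*Moreover $(q(0),-q(1))\in\partial\Psi(\hat y(0),\hat y(1))+N_{C_0}(\hat y(0))\times\{0\}$.*

The second is the scalar case of Yomdin's quantitative Sard theorem [25].

**Proposition 2.4.** *Consider a family of real functions on a closed Euclidean ball that is bounded in every $C^s$ norm. For each $\varepsilon>0$ there is $c$ such that, for every member $\varphi$ and every $h\in(0,1]$, the set $\{\varphi(y):|\nabla\varphi(y)|\le h\}$ can be covered by at most $ch^{-\varepsilon}$ intervals of length $h$.*

## 3. Main results

Let $(\bar x,\bar u)$ be a process. A bar over $f$, $g$ or their derivatives denotes evaluation at $(t,\bar x(t),\bar u(t))$. Put $G=\max_ig_i$ and
$$H(t,x,p,\gamma)=\max\{\langle p,f(t,x,u)\rangle: u\in U,\ G(t,x,u)\le\gamma\}.$$
The feasible controls, and the times at which none of them is strictly feasible, are
$$\Omega(t)=\{u\in U:G(t,\bar x(t),u)\le w(t)\},\qquad Z=\{t:\min_{u\in U}G(t,\bar x(t),u)=w(t)\}.$$
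By continuity, $\Omega(t)$ is nonempty for every $t$ and $Z$ is closed. Finally, let
$$\Gamma(t)=\operatorname{co}\bigcup\{\mathcal Dg_i(t,\bar x(t),u): u\in\Omega(t),\ g_i(t,\bar x(t),u)=w(t)\}.$$

**Theorem 3.1** (Maximum principle for Lipschitz data). *Let $w$ be a qualifying bound, assume (H1) and (H2), and let $(\bar x,\bar u)$ be a local minimizer for (P). Then there exist $\lambda\ge0$, $p_0\in\mathbb R^n$, a function $p$ of bounded variation, finite nonnegative measures $\eta,\mu$ on $[0,1]$, and bounded Borel functions $A,\xi$ such that:*

(i) *$\lambda+|p(t)|+\mu([0,1])>0$ for every $t$;*

(ii) *$A(t)\in\mathcal Df(t,\bar x(t),\bar u(t))$ a.e., $\xi(t)\in\Gamma(t)$ $(\eta+\mu)$-a.e., and for every $t$*
$$p(t)=p_0-\int_0^tA(s)^Tp(s)\,ds+\int_{[0,t]}\xi\,d(\eta+\mu);$$

(iii) *$\langle p(t),\bar f(t)\rangle=H(t,\bar x(t),p(t),w(t))$ a.e.;*

(iv) *$\mu$ is concentrated on $Z$, and for every $J$*
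$$\eta(J)=\lim_{a\downarrow0}\frac1a\int_J\big[H(t,\bar x(t),p(t),w(t)+a)-H(t,\bar x(t),p(t),w(t))\big]\,dt;$$

(v) *$(p_0,-p(1))\in\lambda\,\partial l(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$.*

*Furthermore, $|Z|=0$, and there is $c$ such that for every $J$*
$$\eta(J)\le c|J|^\theta\Big(\inf_{[0,1]}|p|+\mu([0,1])\Big).\tag{3.1}$$

In particular, if a strictly feasible control exists at every time, then $\mu=0$, $p$ is Hölder continuous, and $(\lambda,p(t))$ never vanishes.

To recover the classical multipliers we add:

**(H3)** $U$ is a union of finitely many pairwise disjoint compact convex polyhedra, and $f,g$ are $C^1$ on an open set containing $[0,1]\times\mathbb R^n\times U$.

Call $(u,\omega)\in U\times\mathbb R^m$ a *critical pair of level $\gamma$ at $(t,x)$* if, with all functions evaluated at $(t,x,u)$,
$$G=\gamma,\qquad\omega\ge0,\qquad\sum_i\omega_i=1,\qquad\omega_i(g_i-\gamma)=0,\qquad-g_u^T\omega\in N_U(u).$$
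These pairs correspond to the phase points of [11]. Let $S$ be the closed set of those $t$ for which there is a critical pair of level $w(t)$ at $(t,\bar x(t))$. Let $\Gamma_0(t)$ be the convex hull of the vectors $g_x(t,\bar x(t),u)^T\omega$ over all such pairs.

**Theorem 3.2** (Maximum principle for smooth data). *Assume also (H3). The multipliers of Theorem 3.1 can be chosen so that, for some nonnegative $r\in L^1([0,1];\mathbb R^m)$, some nonnegative measure $\nu$ concentrated on $S$, and some $\xi_0(t)\in\Gamma_0(t)$ $\nu$-a.e.,*
$$\eta+\mu=\Big(\sum_ir_i\Big)dt+\nu,\qquad-dp=(\bar f_x^Tp-\bar g_x^Tr)\,dt-\xi_0\,d\nu,\tag{3.2}$$
$$\bar f_u^Tp-\bar g_u^Tr\in N_U(\bar u),\qquad r_i(\bar g_i-w)=0\quad\text{a.e.}\tag{3.3}$$
*If $g$ is $C^\infty$, then $|S|=0$. In that case $\nu$ is the sum of $\mu$ and the singular part of $\eta$, and*
$$-\dot p=\bar f_x^Tp-\bar g_x^Tr\quad\text{a.e.}\tag{3.4}$$

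For analytic data, the singular term is removed by the following hypothesis.

**(H4)** For every $t\in[0,1]$, each point of $\Omega(t)$ is a limit of points $u\in U$ with $G(t,\bar x(t),u)<w(t)$.

**Theorem 3.3** (Classical maximum principle for analytic data). *Let $w$ be a qualifying bound and $(\bar x,\bar u)$ a local minimizer for (P). Assume (H1)–(H4), with $f$ and $g$ real analytic. Then $\mu=\nu=0$ in Theorem 3.2. Thus $p$ is absolutely continuous, $r$ is integrable, $\lambda+|p(t)|>0$ for every $t$, and (iii), (v), (3.3) and (3.4) hold with $p_0=p(0)$.*

All three theorems rest on one estimate. Let $L,\Delta\ge0$ and let $V$ be nondecreasing. We say that a bounded Borel function $\Phi:J\times\mathbb R\to\mathbb R$ is *of type $(L,\Delta,V)$* if each $\Phi(t,\cdot)$ is nondecreasing with oscillation at most $\Delta$, and
$$\Phi(t,\gamma)\le\Phi(s,\gamma+L|t-s|)+|V(t)-V(s)|\quad\text{for all }s,t\in J,\ \gamma\in\mathbb R.\tag{3.5}$$
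No continuity is required.

**Lemma 3.4.** *Let $w$ be a qualifying bound and let $\Phi$ be of type $(L,\Delta,V)$. Then $a\mapsto\int_J\Phi(t,w(t)+a)\,dt$ is continuously differentiable. Its derivative $D_J[\Phi]$ satisfies*
$$0\le D_J[\Phi](a)\le c|J|^\theta(\Delta+V(J)),\tag{3.6}$$
*where $c$ depends only on $w$ and $L$. For fixed $L$ and bounded $\Delta+V(J)$, the functions $D_J[\Phi]$ are equicontinuous.*

The proofs are given in Section 4.

**Remark 3.5.** (a) Formula (iv) identifies $\eta$ as the shadow price of the constraint. One must integrate before differentiating, since $H$ may jump as a function of $\gamma$. Estimate (3.1) takes the place of the pointwise multiplier bound in [3, Theorem 3.2].

(b) Pure state constraints are a special case of (P), and $\mu$ is their usual multiplier. When $Z\ne\emptyset$, the degeneracy familiar from such constraints is not excluded.

(c) Hypothesis (H4) says that $w(t)$ is never a local minimum value of $G(t,\bar x(t),\cdot)$ on $U$. Saddle points, inflections and strict local maxima may become active, although $g_u$ loses rank there.

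**Example 3.6** (A local time in the costate). Let $w$ be any qualifying bound. Choose $R>\|w\|_{L^\infty}$ and $s_0$ with $\rho_{[0,1]}(-s_0)>0$. Minimize $(x_1(0)-s_0)^2+x_2(1)$ subject to
$$\dot x_1=0,\quad\dot x_2=-u,\quad u\in\{0,1\},\quad u(R-x_1)-R\le w(t),\quad x_2(0)=0.$$
For $x_1\equiv s$, the best control is $\mathbf 1[w(t)\ge-s]$, with cost $(s-s_0)^2-\int_{-s}^\infty\rho_{[0,1]}$. This $C^1$ function has a global minimizer $\bar s$, and its derivative at $s_0$ is negative. Hence
$$2(\bar s-s_0)=\rho_{[0,1]}(-\bar s)>0.$$
Theorem 3.1 holds with $\lambda=1$, $\mu=0$, $p_2=-1$, and
$$\eta([0,t])=\rho_{[0,t]}(-\bar s),\qquad p_1(t)=\rho_{[t,1]}(-\bar s).$$
Thus $p_1$ is continuous and nonconstant, and it changes only on the null set $\{w=-\bar s\}$.

The constraint is inactive almost everywhere. Append an unconstrained dummy control $u'$ and the equality $u'=0$. Then the Jacobian of the active constraints with respect to $u'$ equals $1$ almost everywhere, and all hypotheses of the conjecture in [3, Remark 3.4(c)] hold. Its conclusion would give a constant costate with
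$$p_1(1)=0,\qquad p_1(0)=2\lambda(\bar s-s_0),\qquad p_2=-\lambda,$$
which forces $(\lambda,p)=0$. So the conjecture fails, and (H4) cannot be omitted from Theorem 3.3.

**Example 3.7** (Roughness is necessary). Let $w$ be differentiable on a set of positive measure. Then it agrees with a Lipschitz function $b$ on a set $E$ with $|E|>0$. Choose $R$ with $R^3>\|w-b\|_{L^\infty}+1$, and minimize $x_1(0)+x_2(1)$ subject to
$$\dot x_1=0,\quad\dot x_2=-u,\quad|u|\le R,\quad u^3+x_1^2+b(t)\le w(t),\quad x_2(0)=0.$$
For $x_1\equiv s\in[-1,1]$, the best control is $(w-b-s^2)^{1/3}$. Its cost exceeds that for $s=0$ by at least $s+|E|\,|s|^{2/3}$, so $s=0$ gives a local minimizer.

Here $Z=\emptyset$, and $f_x$ and $g_x$ vanish when $x_1=0$. Whatever $\eta$ is, (ii) makes $p$ constant, and (v) then gives $\lambda=0$ and $p=0$. This contradicts (i). For $w=b=0$ the data are polynomial and satisfy (H1)–(H4).

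## 4. Proofs of main results

We first prove the two statements about bounds. Theorem 3.1 is then obtained by penalizing the *time* spent in violation of a slightly tightened constraint. Lemma 3.4 bounds and identifies the multipliers of the penalized problems.

**Proof of Proposition 2.2.** Put $w=\psi+B$, $\beta_0=(1-\kappa)/2$ and $\sigma_0=1-\kappa-\kappa\beta_0$. By assumption $\alpha+\beta_0+\sigma_0>1$. Choose positive $\beta<\beta_0$ and $\sigma<\sigma_0$ with $\alpha+\beta+\sigma>1$. Almost surely $w\in C^\alpha$.

Let $\rho_I^\varepsilon$ be the convolution of the occupation measure of $w$ on $I$ with a Gaussian kernel of variance $\varepsilon$. In its Fourier representation $\psi$ contributes only a factor of modulus one. Hence, for even $q$,
$$\mathbb E|\rho^\varepsilon_I(a)-\rho^\varepsilon_I(b)|^q\le c_q|a-b|^{q\beta_0}\int_{I^q}\int_{\mathbb R^q}\prod_i|y_i|^{\beta_0}\exp\Big(-\tfrac12\operatorname{Var}\sum_iy_iB(t_i)\Big)dy\,dt,$$
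where $\operatorname{Var}$ here denotes the variance. Order the times, and put $t_0=0$ and $v_i=y_i+\dots+y_q$. By the local nondeterminism of $B$ [24], the variance is at least $c_q'\sum_iv_i^2(t_i-t_{i-1})^{2\kappa}$ with $c_q'>0$.

The product $\prod|y_i|^{\beta_0}$ is at most a sum of terms $\prod|v_i|^{\beta_0k_i}$ with $k_i\in\{0,1,2\}$ and $\sum k_i=q$. Integrating such a term in $v$ gives a constant times $\prod(t_i-t_{i-1})^{-\kappa(1+\beta_0k_i)}$. Since $\kappa(1+2\beta_0)<1$, integration in time yields, uniformly in $\varepsilon$,
$$\mathbb E|\rho^\varepsilon_I(a)-\rho^\varepsilon_I(b)|^q\le c_q|a-b|^{q\beta_0}|I|^{q\sigma_0}.$$

Take $q$ large and apply Kolmogorov's theorem, first in $a\in[-R,R]$ and then in time. The best constant in the second inequality of (2.1), for $\rho^\varepsilon$ on $[-R,R]$, then has expectation bounded independently of $\varepsilon$. By Fatou's lemma, almost surely and for every integer $R$, this constant stays bounded along some sequence $\varepsilon\to0$. Take $R>\|w\|_{L^\infty}$, so that $\rho_I^\varepsilon(R)\to0$. The Arzelà–Ascoli theorem produces local times satisfying (2.1).

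The same compactness argument shows that, for fixed $K$, the functions satisfying (2.1) form a set closed under uniform convergence. The union of these sets over $K\in\mathbb N$ is therefore Borel in $C^\alpha$. The law of $B$ is tight in $C^\alpha$ because $\alpha<\kappa$. The last two assertions follow by choosing $\alpha$ close to a given $\kappa$, or $\kappa$ close to a given $\alpha$. $\square$

**Proof of Lemma 3.4.** In this proof, constants $c$ depend only on $w$ and $L$.

*Step 1: Smoothing and freezing.* Convolution in $\gamma$ with a nonnegative mollifier preserves the type of $\Phi$. Suppose that the lemma holds for the mollified functions. By the Arzelà–Ascoli theorem, the nondecreasing function $a\mapsto\int_J\Phi(t,w+a)\,dt$ then agrees almost everywhere, and hence everywhere, with a $C^1$ function obeying the same estimates.

We may therefore assume that $\Phi$ has been mollified. Put $\varphi=\partial_\gamma\Phi\ge0$ and
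$$D_I(a)=\int_I\varphi(t,w(t)+a)\,dt,\qquad Q=\sup_aD_J(a)<\infty.$$
Divide $J$ into $2^j$ equal intervals $I$ with left endpoints $t_I$, and set
$$\Sigma_j(a)=\sum_I\int_I\varphi(t_I,w(t)+a)\,dt=\sum_I\int\varphi(t_I,\gamma)\rho_I(\gamma-a)\,d\gamma.$$
If $|s'-s|=h$, then (3.5) gives
$$|\Phi(s',\gamma)-\Phi(s,\gamma)|\le\Phi(s,\gamma+Lh)-\Phi(s,\gamma-Lh)+|V(s')-V(s)|.\tag{4.1}$$
This also holds before mollification. Hence $|\varphi(s',\gamma)-\varphi(s,\gamma)|$ is bounded by a multiple, depending on the mollifier, of $\Delta h+|V(s')-V(s)|$. It follows that $\Sigma_j(a)\to D_J(a)$.

*Step 2: One refinement.* Let $P$ be an interval of generation $j$, with length $2h$, left endpoint $s$, midpoint $s'$ and right half $I$. Its contribution to $\Sigma_{j+1}(a)-\Sigma_j(a)$ is
$$E_P=\int[\varphi(s',\gamma)-\varphi(s,\gamma)]\,\rho_I(\gamma-a)\,d\gamma.$$
Let $\tilde\rho$ be a mollification of $\rho_I$ at radius $h$. By (2.1),
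$$|\rho_I-\tilde\rho|\le ch^{\sigma+\beta},\qquad|\tilde\rho'|\le ch^{\sigma+\beta-1}.$$
Put $R=(2K+L+1)h^\alpha$. The supports of $\rho_I(\cdot-a)$ and $\tilde\rho(\cdot-a)$, enlarged by $Lh$, lie in the interval of radius $R$ about $w(s)+a$. Let $M_P$ be the larger of the increments of $\Phi(s,\cdot)$ and $\Phi(s',\cdot)$ over that interval.

Replace $\rho_I$ by $\tilde\rho$ in $E_P$, integrate by parts, and use (4.1). This gives
$$|E_P|\le ch^{\sigma+\beta}M_P+ch^{\sigma+\beta-1}\big(2LhM_P+2RV(P)\big)\le ch^{\sigma+\beta}M_P+ch^\theta V(P).\tag{4.2}$$

*Step 3: The increments $M_P$ are controlled by $Q$.* For every $t\in P$, (2.1) and (3.5) imply
$$M_P\le\Phi(t,w(t)+a+3R)-\Phi(t,w(t)+a-3R)+2V(P).$$
Average over $t\in P$ and sum over $P$:
$$\sum_PM_P\le\frac1{2h}\int_{-3R}^{3R}D_J(a+b)\,db+2V(J)\le ch^{\alpha-1}Q+2V(J).$$
With (4.2), we obtain $|\Sigma_{j+1}-\Sigma_j|\le ch^\theta(Q+V(J))$. Since $\theta>0$, summation over the generations gives
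$$|D_J(a)-\Sigma_j(a)|\le c(2^{-j}|J|)^\theta(Q+V(J)).\tag{4.3}$$

By (2.2), $\Sigma_0\le c|J|^\theta\Delta$. Hence $Q\le c|J|^\theta(\Delta+Q+V(J))$. If $c|J|^\theta\le1/2$, the term $Q$ on the right is absorbed and (3.6) follows. A longer interval is a union of a bounded number of such intervals, so (3.6) holds in general.

Finally, (2.1) gives $|\Sigma_j(a)-\Sigma_j(b)|\le2^jK\Delta|a-b|^\beta$. Together with (4.3) and (3.6), this proves equicontinuity. $\square$

We need two elementary lemmas.

**Lemma 4.1.** *Let $p$ have bounded variation and let $\eta$ be a nonnegative measure. Suppose that, for every $J$,*
$$\operatorname{Var}_Jp\le c_0\big(|J|\sup_J|p|+\eta(J)+c_1\big),\qquad\eta(J)\le c_0|J|^\theta\|p\|_J+c_1.$$
*Then $\|p\|_{[0,1]}+\eta([0,1])\le c(|p(t)|+c_1)$ for every $t$, where $c$ depends only on $c_0$ and $\theta$.*

**Proof.** If $|J|$ is below a threshold depending only on $c_0$ and $\theta$, then $\operatorname{Var}_Jp\le\frac14\|p\|_J+2c_0c_1$. For $t\in J$ we have $\|p\|_J\le|p(t)|+2\operatorname{Var}_Jp$, and so $\|p\|_J\le2|p(t)|+8c_0c_1$. Now pass from each such interval to its neighbours. $\square$

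**Lemma 4.2.** *Let $\nu_j\ge0$ be bounded in $L^1$, let $\xi_j$ be uniformly bounded measurable functions, and let $Y(t)\subset\mathbb R^n$ be convex, possibly empty. Suppose that every cluster point $(t,y)$ of a sequence $(t_j,\xi_j(t_j))$ with $\nu_j(t_j)>0$ satisfies $y\in Y(t)$. Then, along a subsequence, $\nu_j\,dt\to\nu$ and $\xi_j\nu_j\,dt\to\xi\,\nu$ weakly$^*$, where $\xi(t)\in Y(t)$ $\nu$-a.e.*

**Proof.** The images of $\nu_j\,dt$ under $t\mapsto(t,\xi_j(t))$ converge along a subsequence to a measure whose support consists of such cluster points. Disintegrate it over its first marginal $\nu$, and let $\xi(t)$ be the barycentre of the fibre. $\square$

**Proof of Theorem 3.1.** Compose $f$ and $g$ with the projection of $x$ onto a large ball. This changes nothing near $\bar x$. We may then assume that $|f|\le M$ and that $f$ and the $g_i$ are globally $L$-Lipschitz in $(t,x)$. Put $L_1=L(1+3M)$.

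A number $\Lambda\ge1$ will be fixed in Step 6. Constants $c$ do not depend on $\Lambda$ or on the index $j$ below. Constants $c_\Lambda$ may depend on $\Lambda$.

*Step 1: For almost every $t$, the strictly feasible controls are dense in $\Omega(t)$.*

Let $b$ be Lipschitz. Lemma 3.4 applies to $\mathbf 1[\gamma\ge b(t)]$ and shows that $a\mapsto|\{w+a\ge b\}|$ is continuous. Hence $|\{w=b\}|=0$.

Apply this to $b_O(t)=\min_{u\in U\cap O}G(t,\bar x(t),u)$, where $O$ ranges over the closed balls with rational centre and radius that meet $U$. For $t$ outside one null set, every $O$ that meets $\Omega(t)$ satisfies $b_O(t)<w(t)$. This proves the claim, and also that $|Z|=0$.

*Step 2: Auxiliary problems.*

Let $\delta=1/j$. Consider triples $(x(0),u,e)$, where $u$ and $e$ are measurable, $u(t)\in U$ and $|e(t)|\le2M$. They form a complete metric space for the sum of the Euclidean distance and the two $L^1$ distances. Each triple determines $x$ and $z$ through
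$$\dot x=f(t,x,u)+e,\qquad\dot z=(u,|u|^2),\qquad z(0)=0.$$
Let $\bar z$ correspond to $\bar u$. For $\tau\in(0,\delta]$, define
$$G_j=\tau\log\sum_i\exp(g_i/\tau),\qquad\underline G_j(t,x)=\min_{u\in U}G_j(t,x,u),$$
$$R_j(x)=\tau\log\int_0^1\exp\frac{\underline G_j(t,x(t))-w(t)}{\tau}\,dt.$$
The functions $t\mapsto\underline G_j(t,x(t))-w(t)$ have a modulus of continuity independent of $\tau$ and of the triple. We can therefore fix $\tau=\tau_j$ so small that, for all triples,
$$G\le G_j\le G+\delta,\qquad0\le\max_t\big[\underline G_j(t,x(t))-w(t)\big]-R_j(x)\le\delta.\tag{4.4}$$

Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. With $\bar l=l(\bar x(0),\bar x(1))$, put
$$T_j(x)=\max\{l(x(0),x(1))-\bar l+\delta,\ \ d_C(x(0),x(1)),\ \ R_j(x)+2\delta\}\ \ge0,$$
$$\mathcal J_j=T_j(x)+\int_0^1\Big[|x-\bar x|^2+|z-\bar z|^2+\Lambda|e|+\Lambda\chi\Big(\frac{G_j(t,x,u)-w}{\delta}\Big)\Big]dt.$$
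The functional $\mathcal J_j$ is continuous and nonnegative.

We claim that $\inf\mathcal J_j\to0$. Select measurably a point $u(t)$ nearest to $\bar u(t)$ in $\{u\in U:G(t,\bar x(t),u)\le w(t)-2\delta\}$, and put $u(t)=\bar u(t)$ if this set is empty. Take $x(0)=\bar x(0)$ and $e=\bar f-f(t,\bar x,u)$, so that $x=\bar x$ and $T_j(x)\le3\delta$. By Step 1, for almost every $t$ we have $u(t)\to\bar u(t)$, and the term containing $\chi$ is eventually zero. Dominated convergence proves the claim.

Ekeland's principle gives triples $(x_j(0),u_j,e_j)$ at which $\mathcal J_j\to0$, and which minimize $\mathcal J_j$ plus $\delta^4$ times the distance to themselves. Since $x_j$ and $z_j$ are equi-Lipschitz, they converge uniformly to $\bar x$ and $\bar z$. Thus $u_j\to\bar u$ weakly in $L^2$ with convergence of norms, and hence strongly. We pass to subsequences without relabelling, and assume that $u_j\to\bar u$ almost everywhere.

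*Step 3: Necessary conditions for the auxiliary problems.*

Apply Proposition 2.3, treating the integral in $R_j$ as a further state, and use the sum, chain and max rules. We obtain nonnegative numbers $\lambda_j,\lambda_j',\lambda_j''$ with sum one, attached to the three terms of $T_j$ and vanishing for terms that do not attain the maximum. We also obtain costates $p_j,\zeta_j$ for $x,z$. They satisfy $\dot\zeta_j=2(z_j-\bar z)$ and $\zeta_j(1)=0$, so that $\zeta_j\to0$ in $C^1$, and
$$\dot p_j=-A_j^Tp_j+\eta_j\xi_j+\mu_j\xi_j'+2(x_j-\bar x),\tag{4.5}$$
$$\operatorname{dist}\Big((p_j(0),-p_j(1)),\ \big(\lambda_j\partial l+\lambda_j'\partial d_C\big)(x_j(0),x_j(1))\Big)\le\delta^4.\tag{4.6}$$
Here $A_j\in\mathcal Df(t,x_j,u_j)$, $\xi_j\in\operatorname{co}\partial_xG_j(t,x_j,u_j)$ and $\xi_j'\in\operatorname{co}\partial_x\underline G_j(t,x_j)$ are measurable selections, and
$$\eta_j=\frac\Lambda\delta\,\chi'\Big(\frac{G_j(t,x_j,u_j)-w}\delta\Big),\qquad\mu_j=\lambda_j''\exp\frac{\underline G_j(t,x_j)-w-R_j(x_j)}\tau .$$
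Note that $\int_0^1\mu_j=\lambda_j''$.

Put $\psi_j(t,u)=\langle p_j(t),f(t,x_j(t),u)\rangle+\langle\zeta_j(t),(u,|u|^2)\rangle$. For almost every $t$,
$$u_j(t)\ \text{ maximizes }\ \psi_j(t,u)-\Lambda\chi\Big(\frac{G_j(t,x_j(t),u)-w(t)}\delta\Big)-\delta^4|u-u_j(t)|\ \text{ on }U,\tag{4.7}$$
and comparison of $e_j(t)$ with $0$ gives
$$(\Lambda-|p_j(t)|-\delta^4)\,|e_j(t)|\le0.\tag{4.8}$$
We redefine $\eta_j$ and $\mu_j$ to be zero on the null set where any of these relations fails.

To describe $\xi_j$ and $\xi_j'$, introduce the weights $\omega_{ji}(t,u)=\exp((g_i-G_j)/\tau)$, evaluated at $(t,x_j(t),u)$. Their sum over $i$ is one. Put
$$Y_j(t,u)=\sum_i\omega_{ji}(t,u)\,\mathcal Dg_i(t,x_j(t),u).$$
By the chain rule, $\xi_j(t)\in Y_j(t,u_j(t))$. Wherever $\underline G_j(t,\cdot)$ is differentiable, its gradient is a subgradient of $G_j(t,\cdot,u)$ for every minimizing $u$. Taking limits, we find
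$$\xi_j'(t)\in\operatorname{co}\bigcup\{Y_j(t,u):u\text{ minimizes }G_j(t,x_j(t),\cdot)\text{ on }U\}.\tag{4.9}$$

*Step 4: The multipliers are bounded.*

Define
$$\Phi_j(t,\gamma)=\max_{u\in U}\Big\{\psi_j(t,u)-\Lambda\chi\Big(\frac{G_j(t,x_j(t),u)-\gamma}\delta\Big)\Big\}.$$
The function $t\mapsto G_j(t,x_j(t),u)$ is $L_1$-Lipschitz, and $\chi$ is nondecreasing. So on each $J$ the function $\Phi_j$ is of type $(L_1,\Lambda,V)$, where $V$ bounds the increments of all the $\psi_j(\cdot,u)$ and $V(J)\le c(\|p_j\|_J+1)$.

By (4.7) and Taylor's formula,
$$\Phi_j(t,w(t)+a)-\Phi_j(t,w(t))\ge a\,\eta_j(t)-c_\Lambda(a^2\delta^{-2}+\delta^4).$$
Take $a=\pm\delta^3$, integrate over $J$, and use the mean value theorem. For some $a_j^\pm$ with $|a_j^\pm|\le\delta^3$,
$$D_J[\Phi_j](a_j^-)-c_\Lambda\delta\le\int_J\eta_j\,dt\le D_J[\Phi_j](a_j^+)+c_\Lambda\delta.\tag{4.10}$$
By (3.6), $\int_J\eta_j\le c|J|^\theta\|p_j\|_J+c_\Lambda$. By (4.6), $|p_j(0)|+|p_j(1)|\le c$ for large $j$. Equation (4.5) and Lemma 4.1 now give
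$$\|p_j\|_{[0,1]}+\int_0^1\eta_j\,dt\le c_\Lambda.$$

*Step 5: Passage to the limit.*

We may assume that $(\lambda_j,\lambda_j',\lambda_j'')\to(\lambda,\lambda',\lambda'')$, that $p_j(0)\to p_0$, and, by Helly's theorem, that $p_j$ converges pointwise. We may also assume that $A_j\to A$ weakly$^*$ in $L^\infty$, and that $\eta_j\,dt\to\eta$ and $\mu_j\,dt\to\mu$ weakly$^*$. Then $\mu([0,1])=\lambda''$. By Mazur's lemma and the closedness of the graph of $\mathcal Df$, we have $A(t)\in\mathcal Df(t,\bar x(t),\bar u(t))$ almost everywhere.

Suppose that $(t_j,v_j)\to(t,u)$ in $[0,1]\times U$ and that $G_j(t_j,x_j(t_j),v_j)-w(t_j)\to0$. Then $G(t,\bar x(t),u)=w(t)$. The weights $\omega_{ji}(t_j,v_j)$ tend to zero for all $i$ that are inactive at the limit. Hence all cluster points of elements of $Y_j(t_j,v_j)$ lie in $\Gamma(t)$. This applies to $v_j=u_j(t_j)$ whenever $\eta_j(t_j)>0$.

Next, $\mu_j\le\exp(-\tau^{-1/2})$ on the set where $\underline G_j-w<R_j(x_j)-\sqrt\tau$. This part of $\mu_j$ does not affect the limits, and we discard it. If $\lambda_j''>0$, then $R_j(x_j)+2\delta=T_j(x_j)\ge0$. So wherever the remaining part of $\mu_j$ is positive,
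$$\underline G_j(t,x_j(t))-w(t)\ge-2\delta-\sqrt\tau .$$
All cluster points of such times lie in $Z$, so $\mu$ is concentrated on $Z$. The preceding paragraph applies to the minimizers in (4.9) at those times.

Carathéodory's theorem and Lemma 4.2 now show that
$$(\eta_j\xi_j+\mu_j\xi_j')\,dt\to\xi\,(\eta+\mu),\qquad\xi(t)\in\Gamma(t)\quad(\eta+\mu)\text{-a.e.}$$
Integrating (4.5), we obtain a function $p$ that satisfies (ii), with $p_j(t)\to p(t)$ at $t=1$ and at all but countably many $t$.

If $G(t,\bar x(t),u)<w(t)$, then the term containing $\chi$ in (4.7) vanishes at $u$ for large $j$. Therefore, for almost every $t$, we have $\langle p(t),\bar f(t)\rangle\ge\langle p(t),f(t,\bar x(t),u)\rangle$ for all such $u$. Step 1 yields (iii).

To identify $\eta$, put
$$\Phi(t,\gamma)=\max_{u\in U}\big\{\langle p(t),f(t,\bar x(t),u)\rangle-\Lambda\,\mathbf 1[G(t,\bar x(t),u)>\gamma]\big\}.\tag{4.11}$$
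On each $J$ this function is of type $(L_1,\Lambda,V)$ with $V(J)\le c\|p\|_J$. If $p_j(t)\to p(t)$, then for all $\gamma$ and all $b>0$,
$$\Phi(t,\gamma-b)\le\liminf_j\Phi_j(t,\gamma)\le\limsup_j\Phi_j(t,\gamma)\le\Phi(t,\gamma+b).$$
By Lemma 3.4, $\int_J\Phi(t,w+a)\,dt$ is continuous in $a$. It is therefore the limit of $\int_J\Phi_j(t,w+a)\,dt$ for every $a$. The derivatives $D_J[\Phi_j]$ are bounded and equicontinuous, so they converge locally uniformly to $D_J[\Phi]$. By (4.10), $\int_J\eta_j\to D_J[\Phi](0)$. This limit is at most $c_\Lambda|J|^\theta$, so $\eta$ has no atoms and
$$\eta(J)=D_J[\Phi](0)\quad\text{for every }J.\tag{4.12}$$

*Step 6: A bound independent of $\Lambda$.*

Fix $J$ and put $\Phi^*=\max\{\Phi,-M\sup_J|p|\}$. This function is of type $(L_1,2M\sup_J|p|,V)$. Since $\Omega(t)\ne\emptyset$, it equals $\Phi$ for $\gamma\ge w(t)$. Computing derivatives from the right, we get $D_J[\Phi](0)=D_J[\Phi^*](0)$. Hence, by (3.6),
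$$\eta(J)\le c|J|^\theta\|p\|_J,$$
with $c$ independent of $\Lambda$. Lemma 4.1 and (ii) give
$$\|p\|_{[0,1]}+\eta([0,1])\le c\big(|p(t)|+\mu([0,1])\big)\quad\text{for every }t.\tag{4.13}$$
This proves (3.1).

Taking $t=1$ in (4.13) gives $\lim_j\int_0^1\eta_j=\eta([0,1])\le c$. Gronwall's lemma applied to (4.5) then yields
$$\limsup_j\|p_j\|_{L^\infty}\le c_*,$$
where $c_*$ depends only on $w$ and the data. We now specify that $\Lambda>(2M+1)c_*$. Then $\Lambda>2M\sup|p|$, so $\Phi(t,\gamma)=H(t,\bar x(t),p(t),\gamma)$ for $\gamma\ge w(t)$. Thus (4.12) gives (iv).

*Step 7: Transversality and nontriviality.*

We show that $T_j(x_j)>0$ for large $j$. By (4.8) and the choice of $\Lambda$, we have $e_j=0$ almost everywhere. Suppose that $T_j(x_j)=0$. Then the endpoints of $x_j$ lie in $C$, and their cost is at most $\bar l-\delta$. By (4.4), $\underline G_j(t,x_j(t))\le w(t)-\delta$ for all $t$.

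At each time, therefore, some control makes the term containing $\chi$ in (4.7) vanish. Comparing $u_j(t)$ with that control, we find for large $j$ that
$$\Lambda\chi\Big(\frac{G_j(t,x_j,u_j)-w}\delta\Big)\le2M\|p_j\|_{L^\infty}+c\big(\|\zeta_j\|_{L^\infty}+\delta^4\big)<\Lambda\quad\text{a.e.}$$
Hence $G(t,x_j,u_j)<w$ almost everywhere. So $(x_j,u_j)$ is a process of (P) with cost below $\bar l$, which for large $j$ contradicts local minimality.

Consequently, if $\lambda_j'>0$ and $j$ is large, the endpoints of $x_j$ lie outside $C$, and $\partial d_C$ in (4.6) consists of unit normals. In the limit,
$$(p_0,-p(1))\in\lambda\,\partial l(\bar x(0),\bar x(1))+\mathbf n,\qquad\mathbf n\in N_C(\bar x(0),\bar x(1)),\qquad|\mathbf n|=\lambda'.$$
This is (v). If (i) failed at some $t$, then $\lambda=\lambda''=0$, and (4.13) would give $p=0$, $\eta=0$ and $p_0=0$. Then $\lambda'=0$ as well, contradicting $\lambda+\lambda'+\lambda''=1$. $\square$

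**Proof of Theorem 3.2.** We keep the preceding sequences. Now $A=\bar f_x$.

*Step 1: The integrable multiplier.* Put $r_{ji}(t)=\eta_j(t)\,\omega_{ji}(t,u_j(t))$ and $r_j=(r_{j1},\dots,r_{jm})$. With derivatives evaluated at $(t,x_j,u_j)$, we have $\eta_j\xi_j=g_x^Tr_j$. Also, (4.7) gives
$$\operatorname*{ess\,sup}_t\ \operatorname{dist}\big(f_u^Tp_j-g_u^Tr_j,\ N_U(u_j)\big)\to0.\tag{4.14}$$

As in [11], we split off the part that concentrates. Along a subsequence, $\int\eta_j\mathbf 1[\eta_j\le N]$ converges for every integer $N$, and the limits increase to a finite number as $N\to\infty$. Choose $N_j\to\infty$ so slowly that $\int\eta_j\mathbf 1[\eta_j\le N_j]$ tends to this number, and put $\iota_j=\mathbf 1[\eta_j\le N_j]$. Then $\iota_j\eta_j$ is uniformly integrable and $\iota_j\to1$ in measure. We may assume that $\iota_jr_j\to r\ge0$ weakly in $L^1$.

Since $u_j\to\bar u$ almost everywhere, we have the weak $L^1$ limits
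$$\iota_jg_x^Tr_j\to\bar g_x^Tr,\qquad\iota_j(f_u^Tp_j-g_u^Tr_j)\to\bar f_u^Tp-\bar g_u^Tr.$$
By (H3), $N_U(\bar u(t))$ is a closed convex cone, and it contains $N_U(u)$ for all $u\in U$ near $\bar u(t)$. By (4.14), the distance from the second sequence to $N_U(\bar u(t))$ tends to zero almost everywhere, and hence in $L^1$. Convexity gives the inclusion in (3.3).

At almost every $t$ with $\bar g_i(t)<w(t)$, either $\eta_j(t)=0$ for large $j$, or $\omega_{ji}(t,u_j(t))\to0$. By uniform integrability, $r_i=0$ almost everywhere on that set.

*Step 2: The remainder.* Where $\eta_j>N_j$, divide (4.14) by $\eta_j$. Writing $\omega_j$ for the vector of weights, we see that the distance from $-g_u^T\omega_j$ to $N_U(u_j)$ tends to zero uniformly there. At the minimizers $u$ in (4.9), $-g_u^T\omega_j\in N_U(u)$ holds exactly.

In both cases, the cluster points considered in Step 5 above give critical pairs of level $w(t)$. Lemma 4.2 therefore applies to $(1-\iota_j)\eta_j$ and to $\mu_j$, with $Y(t)=\Gamma_0(t)$. The sum $\nu$ of the two limits is concentrated on $S$, and (3.2) follows.

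*Step 3: If $g$ is $C^\infty$, then $|S|=0$.* Extend $g$ smoothly to all $u$, without changing it near $U$. For a face $F$ of one of the polyhedra and a nonempty $E\subset\{1,\dots,m\}$, consider
$$\mathcal L_{t,x}(u,\omega)=\sum_{i\in E}\omega_ig_i(t,x,u)\quad\text{on}\quad\operatorname{aff}F\times\Big\{\omega\in\mathbb R^E:\sum\omega_i=1\Big\}.$$
A critical pair of level $\gamma$ is a critical point, with value $\gamma$, of one of these finitely many functions. Indeed, take for $E$ the active set and for $F$ the face whose relative interior contains $u$. All such points lie in a fixed ball.

Let $I$ be an interval of small length $h$ with left endpoint $s$. If $t\in S\cap I$, then $w(t)$ is within $ch$ of a value taken by some $\mathcal L_{s,\bar x(s)}$ at a point of that ball where its gradient has norm at most $ch$. By Proposition 2.4 with $\varepsilon=\theta/2$, these numbers $w(t)$ lie in a set of measure at most $ch^{1-\theta/2}$. By (2.2),
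$$|S\cap I|\le ch^{1+\theta/2}.$$
Sum over $1/h$ intervals and let $h\to0$. The remaining assertions follow from (3.2) and $|Z|=0$. $\square$

**Proof of Theorem 3.3.** By (H4), $Z=\emptyset$. Hence $\mu=0$, $p$ is continuous, and $\nu\le\eta$. It suffices to prove that $\eta(S)=0$.

The function $\Phi$ in (4.11) is now upper semicontinuous. By (H4), $\Phi(t,w(t))$ is the supremum of $\langle p(t),f(t,\bar x(t),u)\rangle$ over the strictly feasible $u$. Each such $u$ remains feasible for nearby $(t,\gamma)$. Therefore $\Phi$ is continuous at every point of the graph of $w$.

*Step 1: If $b$ is continuous and of bounded variation, then the compact set $E=\{t:\Phi(t,w(t))=b(t)\}$ is $\eta$-null.*

For $\varepsilon>0$, let $\Phi^\varepsilon(t,\gamma)$ be the point of $[b(t)-\varepsilon,b(t)+\varepsilon]$ nearest to $\Phi(t,\gamma)$. This function is of type $(L_1,2\varepsilon,V_b)$, where $V_b(t)=V(t)+\operatorname{Var}_{[0,t]}b$ does not depend on $\varepsilon$.

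Cover $E$ by finitely many disjoint compact intervals on which $|\Phi(t,w(t))-b(t)|<\varepsilon$. On these intervals, $\Phi^\varepsilon(t,w(t)+a)=\Phi(t,w(t)+a)$ for all small $a$, uniformly in $t$. By (4.12), and since $D_J[\Phi^\varepsilon](0)$ is nonnegative and additive in $J$,
$$\eta(E)\le D_{[0,1]}[\Phi^\varepsilon](0).$$
Apply (3.6) on each of $N$ equal subintervals of $[0,1]$. This gives
$$\eta(E)\le cN^{-\theta}\big(2N\varepsilon+V_b([0,1])\big).$$
Let first $\varepsilon\to0$ and then $N\to\infty$.

*Step 2: Countably many such sets cover $S$.*

Let $R$ bound $|\bar x|$ and $|p|$. Let $\mathcal K$ be the set of points $(t,x,q,H(t,x,q,\gamma))$ such that $|x|,|q|\le R$ and $\gamma$ is the level of a critical pair at $(t,x)$. By analyticity and (H3), $\mathcal K$ is definable in the o-minimal structure of globally subanalytic sets [26].

For fixed $(t,x)$, these levels form a definable subset of $\mathbb R$. It is null by Sard's theorem applied to the functions $\mathcal L_{t,x}$, and is therefore finite. Thus $\mathcal K$ has finite fibres over $(t,x,q)$. By $C^1$ cell decomposition [26], it is a finite union of graphs of $C^1$ functions on embedded $C^1$ manifolds.

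Each of these functions is locally Lipschitz. Hence $\mathcal K$ is covered by the graphs of countably many Lipschitz functions $b_i$, which we extend to all $(t,x,q)$. For every $t\in S$ there is then an $i$ with
$$\Phi(t,w(t))=H(t,\bar x(t),p(t),w(t))=b_i(t,\bar x(t),p(t)).$$
The right-hand side is a continuous function of $t$ with bounded variation. Step 1 gives $\eta(S)=0$. $\square$
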